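# The weakest signal for the oracle property of the EXP penalty under finite moments

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Fan and Zhu (2018) obtained the oracle property for an unspecified local minimizer of EXP penalized least squares. They allow a deterministic design with $p$ columns and maximal leverage $h\to0$, and errors with $q>2$ moments, but each nonzero coefficient must be much larger than $\sqrt p$ standard errors. Under the same design and error assumptions, we determine the weakest signal at which the oracle solution can be identified from the data. Let $p_0$ be the size of the true model. If $h\log p\to0$, the threshold is $\sqrt{2\log p}+\sqrt{2\log p_0}$ standard errors, exactly as for Gaussian errors. If $h\log p\to\infty$, it is $\sqrt{\log p}\,(pp_0)^{(1+o(1))h/q}$. One polynomial time procedure attains both thresholds on every design, and no procedure does better in the worst case. For $p\ge n$, an exhaustive search attains the Gaussian rate on deterministic designs with nearly linear sparsity.

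**Keywords** Penalized least squares · Oracle property · Heavy tails · Leverage · Volume sampling · Minimax threshold

## 1 Introduction

Continuous approximations to the $L_0$ penalty, such as SELO (Dicker et al. 2013) and EXP (Wang et al. 2018), are usually justified by the oracle property of Fan and Li (2001). The main theorem of Wang et al. (2018), their Theorem 2, assumes a well conditioned deterministic design with vanishing leverages and errors with $q=2+\delta$ moments. It asserts that some local minimizer selects the true model and is asymptotically normal if the smallest nonzero coefficient $\rho$ satisfies $\rho\gg\sigma\sqrt{p/n}$.

Weaker signals have been treated under other assumptions. For sub-Gaussian errors, the order $\sigma\sqrt{\log p/n}$ suffices (Zhang 2010), and the oracle solution can be computed under suitable conditions (Wang et al. 2013; Fan et al. 2014). Sharp constants are known for the Gaussian sequence model (Butucea et al. 2018; Gao and Stoev 2020) and for very sparse regression on independent Gaussian covariates (Roy et al. 2022). With finitely many moments, the theory for least squares pays a power of $p$ (Kim et al. 2008).

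Robust losses avoid that power, but restrict the model. Fan et al. (2014) impose conditions on a quantile and the density of the errors. Loh (2017) and Pan et al. (2021) prove equality with an oracle estimator for random light-tailed covariates when $n\gtrsim p_0^2$. The estimation bounds of Sun et al. (2020) for deterministic designs require $n\gtrsim p^2$, or $n\gtrsim p_0^2\log p$ in the sparse case. To our knowledge, the signal that is actually needed under leverage and moment conditions alone has not been determined.

We show that it is governed by $h\log p$, where $h$ is the largest leverage. Let $r$ be the smallest nonzero coefficient measured in standard errors. For $p\to\infty$ and $p_0\le p/2$, the worst case thresholds are as follows.

| Regime | Critical value of $r$ |
|---|---|
| $h\log p\to0$ | $(1+o(1))(\sqrt{2\log p}+\sqrt{2\log p_0})$ |
| $h\log p\to c\in(0,\infty)$ | of order $\sqrt{\log p}$, and the Gaussian constant can fail |
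| $h\log p\to\infty$ | $\sqrt{\log p}\,(pp_0)^{(1+o(1))h/q}$ |

In particular, the factor $\sqrt p$ of Wang et al. (2018) can always be replaced by $p^{o(1)}$. The upper bounds need no sparsity, no eigenvalue bounds and no symmetry of the errors.

The method combines least squares fits on overlapping subsamples. Robust aggregation of fits on disjoint blocks appears in Minsker (2015) and Hsu and Sabato (2016), and Minsker (2022) uses overlapping blocks to obtain sharp constants for a mean. Our score function comes from Catoni (2012). Our sampling law comes from experimental design (Nikolov et al. 2019; Dereziński et al. 2020). The new point is that this law, together with the inequality of Finner (1992), makes any design behave like nearly $1/h$ independent replicates.

Section 2 defines the estimator, and Sect. 3 gives its oracle properties and the lower bounds. Section 4 treats $p\ge n$ by a different argument. Section 5 describes the computation and Sect. 6 concludes. All proofs are in the Appendix.

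## 2 Variable selection and estimation with the EXP penalty

### 2.1 Linear models and penalized least squares

Consider
$$
\mathbf y=\mathbf X\beta^*+\varepsilon, \tag{1}
$$
where $\mathbf X$ is a deterministic $n\times p$ matrix with rows $x_i^{\mathrm T}$ and columns $\mathbf x_j$. Let $A=\{j:\beta_j^*\ne0\}$, $p_0=|A|\ge1$ and $\rho=\min_{j\in A}|\beta_j^*|$. We write $\mathbf X_S$ for the columns in $S$ and $P_S$ for the projection onto their span. The EXP objective is
$$
Q_n(\beta)=\frac1{2n}\|\mathbf y-\mathbf X\beta\|^2+\lambda\sum_{j=1}^p\bigl(1-e^{-|\beta_j|/a}\bigr). \tag{2}
$$

**Proposition 1** *Let $\mathbf X_S$ have full column rank, and suppose that the least squares vector $b$ on $S$ has no zero entry. Fix $\lambda,\epsilon>0$. Put $d=\min_j|b_j|$, $\nu=\lambda_{\min}(\mathbf X_S^{\mathrm T}\mathbf X_S/n)$ and $g=(\lambda/a)e^{-d/(2a)}$. If*
$$
g\le\min\Bigl\{\frac{\nu a}2,\ \frac{\nu d}{4\sqrt{|S|}},\ \epsilon\sqrt{\frac{\nu}{n|S|}}\Bigr\},\qquad
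\frac\lambda a>\frac{\|\mathbf y-\mathbf X_Sb\|+\epsilon}{n}\max_j\|\mathbf x_j\|, \tag{3}
$$
*then $Q_n$ has a strict local minimizer $\hat\beta$ with support $S$ and $\|\mathbf X_S(\hat\beta_S-b)\|\le\epsilon$. Condition (3) holds for all sufficiently small $a$.*

For $S=\emptyset$ the first inequality is dropped and $\hat\beta=0$.

**Remark 1** For small $a$, nearly every subset carries a local minimizer. The substance of an oracle theorem is therefore a rule that finds the right one from the data, and this is what we study.

**Remark 2** Some bound on $a$ relative to the signal is unavoidable. Take $p=\sigma=x_i=1$, $\lambda=n^{-1/4}$, $a=n^{-1/8}$ and $\beta^*=n^{-2/5}$, which the conditions printed in Wang et al. (2018) allow. A nonzero stationary point $\beta=O_P(n^{-2/5})$ would satisfy $|\bar y-\beta|\sim n^{-1/8}$, which is impossible. Their theorem should thus be read with $a$ sufficiently small.

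### 2.2 Choice of the local minimizer

Until Sect. 4, assume that $G=\mathbf X^{\mathrm T}\mathbf X$ is invertible. Put
$$
h_i=x_i^{\mathrm T}G^{-1}x_i,\qquad h=\max_ih_i,\qquad v_j=(G^{-1})_{jj},\qquad r=\min_{j\in A}\frac{|\beta^*_j|}{\sigma\sqrt{v_j}}.
$$
Let $\omega=\omega_n$ diverge slowly, and let $\ell=\log p+\omega$. Define
$$
\theta=\frac{\min\{1,\sqrt{h\ell}+1/\ell\}}{\ell},\quad
\alpha=\Bigl(1+\frac1\ell\Bigr)(h+\theta),\quad
\tau=\min\{1,\sqrt{2\alpha\ell}\},\quad N=\lceil6\ell^4\log n\rceil. \tag{4}
$$

For a set $I$ of rows, let $G_I=\sum_{i\in I}x_ix_i^{\mathrm T}$. Independently of $\mathbf y$, draw independent sets $I_1,\dots,I_N$ from the law
$$
P(I)=\theta^{|I|}(1-\theta)^{n-|I|}\,\frac{\det G_I}{\det(\theta G)}. \tag{5}
$$
Let $b^{(k)}$ be the least squares estimator computed from the rows in $I_k$, and let $V_{kj}=(G_{I_k}^{-1})_{jj}$.

Let $\tilde\sigma^2$ be the residual sum of squares of the full model divided by $n$. Let $\hat\sigma$ be the smallest point of $\{e^{k/\omega}:k\in\mathbb Z\}$ that is at least $(1+\sqrt h+1/\log n)\tilde\sigma$, with $\hat\sigma=1$ if $\tilde\sigma=0$. With $\psi(x)=\log(1+x+x^2/2)$, define
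$$
T_j^\pm=\frac1N\sum_{k=1}^N\psi\Bigl(\pm\frac{\tau b_j^{(k)}}{\hat\sigma\sqrt{V_{kj}}}\Bigr),\qquad
\hat A=\{j:\max(T_j^+,T_j^-)>t(\ell)\}, \tag{6}
$$
where
$$
t(x)=\min\Bigl\{\frac{\tau^2}2+\alpha x,\ \frac{D\tau^2}2+\frac{2\alpha x}q\Bigr\},\qquad D=(q-1)M^{2/q}. \tag{7}
$$
The constants $q$ and $M$ are those of condition (F) below.

The estimator $\hat\beta$ is the local minimizer of Proposition 1 with $S=\hat A$ and $\epsilon=\hat\sigma/n$.

A least squares coefficient on $\hat A$ may be exactly zero. In that case we first add to $\mathbf y$ the multiple of $\sum_{j:b_j=0}\mathbf x_j$ that has norm $\hat\sigma/n$. On the event $\hat A=A$, this has probability zero if the errors have no atoms. In general its probability is at most $p_0/r^2$ by Chebyshev's inequality, and so vanishes under the assumptions of Wang et al. (2018).

## 3 Theoretical properties of the estimator

### 3.1 Regularity conditions

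The letters match the corresponding conditions of Wang et al. (2018). Their growth condition (A) is not needed. All quantities other than $q$, $M$ and $\eta$ may depend on $n$. Let $\ell_0=\log p_0+\omega$.

- **(B1)** $r\ge K\sqrt\ell\,(pp_0)^{h/q}$, where $K$ is a sufficiently large constant depending only on $q$ and $M$.
- **(B2)** $h\ell\to0$, and $r\ge(1+\eta)(\sqrt{2\ell}+\sqrt{2\ell_0})$ for some $\eta>0$.
- **(C)** $\omega\to\infty$, $h\omega\le1$, $\lambda>0$, and $a$ satisfies (3).
- **(D)** $\mathbf X$ has rank $p$.
- **(E)** $h\to0$.
- **(F)** The errors are independent with mean zero and variance $\sigma^2$, and $E|\varepsilon_i/\sigma|^q\le M$ for some $q>2$.

If $p\to\infty$, take $\omega=\min\{1/h,\sqrt{\log p}\}$. Then $\ell$ and $\ell_0$ may be replaced by $\log p$ and $\log p_0$ in (B1) and (B2), after adjusting $K$ and $\eta$.

Wang et al. (2018) assume that the eigenvalues of $G/n$ are bounded above and below. Their condition (E) is then equivalent to ours, and their signal condition becomes $r/\sqrt p\to\infty$. This implies (B1) for slowly growing $\omega$, because $(pp_0)^{h/q}\le p^{h}$.

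### 3.2 Oracle properties

**Theorem 1** (Oracle properties) *Suppose that (C)–(F) hold, together with (B1) or (B2). Then the local minimizer $\hat\beta$ of Sect. 2.2 has the following properties.*

(i) *(Model selection consistency)* $P(\{j:\hat\beta_j\neq0\}=A)\to1$.

(ii) *(Asymptotic normality) If $B_n$ has $p_0$ columns and a fixed number of rows, and $B_nB_n^{\mathrm T}\to\Sigma$, then*
$$
\sigma^{-1}B_n(\mathbf X_A^{\mathrm T}\mathbf X_A)^{1/2}(\hat\beta_A-\beta^*_A)\to N(0,\Sigma)\quad\text{in distribution.}
$$

(iii) *(Oracle rate)* $\|\mathbf X(\hat\beta-\beta^*)\|=O_P(\sigma\sqrt{p_0})$.

**Remark 3** The procedure does not use $p_0$, $\rho$ or $\sigma$. If only the first term of the minimum in (7) is kept, it does not use $q$ or $M$ either. The same proof then applies, with (B2) unchanged and with $h/2$ in place of $h/q$ in (B1).

### 3.3 Optimality of the signal conditions

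Let $n=pm$ and split the rows into $p$ blocks of size $m$. The *block design* has $x_{ij}=\sqrt p$ if row $i$ lies in block $j$, and $x_{ij}=0$ otherwise. Then $G/n$ is the identity and $h=1/m$. As $m\to\infty$, this design meets all the design conditions of Wang et al. (2018).

In the next two results $m,p\to\infty$ and $1\le p_0\le p/2$. We assume $M>E|Z|^q$ for a standard normal $Z$. The set $A$ is uniform among the sets of size $p_0$, and all nonzero coefficients equal $r\sigma/\sqrt n$.

**Theorem 2** *In each case below there is a law of i.i.d. errors, satisfying (F) for large $n$, under which every selector $\tilde A$ has $P(\tilde A=A)\to0$ on the block design. The selector may be randomized and may know $p_0$, $r$ and the error law.*

(i) $r\le(1-\eta)(\sqrt{2\log p}+\sqrt{2\log p_0})$ *for some $\eta\in(0,1)$.*

(ii) $h\log p\to\infty$ *and* $r\le\sqrt{\log p}\,(pp_0)^{(1-\eta)h/q}$ *for some $\eta\in(0,1)$.*

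(iii) $h\log p\to c\in(0,\infty)$, $p_0=\lfloor p/2\rfloor$, *and $r$ is a suitable sequence with* $\lim r/(\sqrt{2\log p}+\sqrt{2\log p_0})>1$.

Case (i) is the known Gaussian bound (Butucea et al. 2018; Gao and Stoev 2020), and shows that the constant in (B2) is exact. Case (ii) shows that the exponent in (B1) is exact. It is related to the limited range of confidence levels at which a mean can be estimated with sub-Gaussian error (Devroye et al. 2016).

Together, Theorems 1 and 2 show that, uniformly over designs and model sizes, the Gaussian rate is attainable if and only if $h\log p=O(1)$. The Gaussian constant is attainable if and only if $h\log p\to0$.

Global minimization of (2) does not reach these thresholds. Fan et al. (2014) give an example of the same kind for the LASSO.

**Proposition 2** *On the block design, suppose that $1+r=o(n^{1/q}\sqrt h)$. There is a law of i.i.d. errors satisfying (F) under which, with probability tending to one, no global minimizer of $Q_n$ has support $A$, whatever $\lambda$ and $a$ are.*

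For example, let $q=3$ and $p\asymp n^{0.9}$. Wang et al. (2018) ask for $r\gg n^{0.45}$, and global minimization can fail whenever $r\ll n^{17/60}$. Theorem 1 needs only $r\ge(1+\eta)\sqrt{8\log p}$.

## 4 More variables than observations

Let $p\ge n$, and let $s\ge p_0$ be a known bound on the model size. We impose the design conditions on submodels only.

- **(D′)** $\lambda_{\min}(\mathbf X_S^{\mathrm T}\mathbf X_S/n)\ge C_1>0$ for $|S|\le2s$, and $\|\mathbf x_j\|^2\le C_2n$ for all $j$.
- **(E′)** $h':=n^{-1}\max_i\max_{|S|\le2s}\sum_{j\in S}x_{ij}^2=O(\log^{-6}p)$.

For a design with bounded entries, (E′) allows $s$ to be of order $n/\log^6p$.

We select the smallest model that leaves residuals resembling noise, a principle used by Davies and Kovac (2001). Here $\sigma$, $C_1$ and $C_2$ are known. To define the rule, divide $\mathbf y$ by $\sigma$ and $\mathbf X$ by $\sqrt n$.

Let $L=\log p$ and $\kappa^2=L^{-5/2}$, and let $[x]_c$ denote $x$ clipped to $[-c,c]$. For $v,e\in\mathbb R^n$ and $k>0$, put
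$$
\Phi_{v,k}(e)=\sum_{i:v_i\ne0}v_i\,[e_i]_{L^2+1/(\sqrt k|v_i|)},\qquad
\Gamma_{v,k}(e)=\#\{i:\sqrt k\,|v_ie_i|>1\}.
$$
For each nonempty set $O$ of rows, fix a $1/2$-net $\mathcal N_O$ of the unit vectors supported on $O$, with at most $5^{|O|}$ points.

For distinct models $S,S'$ of size at most $s$, let $U=S\cup S'$, $m=|S\triangle S'|$ and $k_l=4mL(16L)^l$ for $l\ge0$. Define
$$
\begin{aligned}
\mathcal V_0&=\bigl\{\sqrt{C_1/m}\;\mathbf X_U(\mathbf X_U^{\mathrm T}\mathbf X_U)^{-1}g:\ g\in\{0,\pm1\}^U\text{ is supported on }S\triangle S'\bigr\},\\
\mathcal V_{l+1}&=\bigl\{P_Ug/\|P_Ug\|:\ g\in\mathcal N_O,\ |O|\le6k_l,\ P_Ug\neq0\bigr\}.
\end{aligned}
$$
These families are symmetric in $S$ and $S'$, and their members have norm at most one. Call $e$ *typical for $S$* if both of the following hold.

- **(T1)** $\sum_{i:|e_i|>L^2}u_i^2\le\kappa^2\|u\|^2/2$ for every $u$ spanned by at most $2s$ columns.
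- **(T2)** For all $S'\ne S$ of size at most $s$, all $l\ge0$ and all $v\in\mathcal V_l$, we have $\Gamma_{v,k_l}(e)\le3k_l$ and $|\Phi_{v,k_l}(e)|\le K_l\sqrt{k_l}$.

Here $K_0$ is a large constant depending on $C_1$ and $C_2$, and $K_l=5L^2$ for $l\ge1$. Let $\hat A$ be a smallest $S$ with $|S|\le s$ such that $\mathbf y-\mathbf X_Sb$ is typical for $S$ for some $b$. If there is none, let $\hat A=\emptyset$.

**Theorem 3** *Suppose that $p\ge n\to\infty$ and that (D′) and (E′) hold. Let the errors be independent with mean zero and variance at most $\sigma^2$. There is a constant $K'$, depending only on $C_1$ and $C_2$, such that*
$$
\rho\ge K'\sigma\sqrt{\log p/n}
$$
*implies $P(\hat A=A)\to1$. If (F) also holds, the EXP local minimizer on $\hat A$, constructed as in Sect. 2.2 with $\hat\sigma=\sigma$, satisfies (i)–(iii) of Theorem 1.*

This order of $\rho$ cannot be improved even for Gaussian errors (Wainwright 2009; Zhang 2010). The condition $n\gtrsim p_0^2$ in the robust results cited in Sect. 1 is absent, although the design is deterministic and the errors may be asymmetric.

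## 5 Implementation: algorithm

The estimator of Theorem 1 is computed as follows.

**Algorithm 1**

1. Compute $h$, $\hat\sigma$ and the quantities in (4).
2. For $k=1,\dots,N$, draw a set $J$ of exactly $p$ rows with probability $\det G_J/\det G$. Add each remaining row independently with probability $\theta$ to obtain $I_k$. Fit least squares on $I_k$.
3. Compute $\hat A$ from (6), and the least squares vector $b$ on $\hat A$.
4. Choose $a$ to satisfy (3). Starting from $z=b$, iterate
$$
z\mapsto b-(\mathbf X_{\hat A}^{\mathrm T}\mathbf X_{\hat A}/n)^{-1}\nabla(z),\qquad \nabla(z)_j=\operatorname{sign}(z_j)\frac\lambda a e^{-|z_j|/a}. \tag{8}
$$

By the Cauchy–Binet formula, Step 2 samples from (5). One draw costs $O(np^2)$ operations (Dereziński et al. 2020). Steps 1–3 therefore cost $O(np^2\ell^4\log n)$, a polylogarithmic multiple of one least squares fit. Each iteration of (8) at least halves the distance to $\hat\beta_{\hat A}$.

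## 6 Conclusion

Under the design and moment assumptions of Wang et al. (2018), the signal needed to identify the oracle solution is governed by $h\log p$. We obtained the exact constant when this product vanishes, the exact order when it is bounded, and the exact exponent when it diverges.

The constant for $h\log p\to c\in(0,\infty)$ remains open. For $p\ge n$, our rule does not run in polynomial time, and we do not claim that the power of the logarithm in (E′) is the best possible.

## Appendix

Throughout, $n$ is large. The constant $C$ may change from line to line.

**Proof of Proposition 1** On the ball $\|z-b\|\le d/2$, the signs of $z$ are constant and $|z_j|\ge d/2$. Hence $\|\nabla(z)\|\le g\sqrt{|S|}$, and the Jacobian of $\nabla$ has norm at most $g/a\le\nu/2$. The map (8), with $S$ in place of $\hat A$, thus sends this ball into the concentric ball of radius $d/4$ and has Lipschitz constant at most $1/2$.

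Its fixed point $\hat\beta_S$ is a stationary point of $Q_n$ restricted to $S$. The Hessian there is at least $\nu/2$, and
$$
\|\mathbf X_S(\hat\beta_S-b)\|^2\le ng^2|S|/\nu\le\epsilon^2.
$$
By the second inequality in (3), every partial derivative of the quadratic loss at $\hat\beta$ is smaller in modulus than $\lambda/a$, the slope of the penalty at zero. In a neighborhood of $\hat\beta$, setting nonzero coordinates outside $S$ to zero therefore strictly decreases $Q_n$. So $\hat\beta$ is a strict local minimizer. Finally, $g/a\to0$ and $\lambda/a\to\infty$ as $a\to0$. □

The proof of Theorem 1 uses two lemmas. The first is due to Dereziński et al. (2020), and we include its short proof.

**Lemma 1** *Formula (5) defines a probability law. Under it, $P(i\in I)\le h+\theta$ and $E(G_I^{-1})_{jj}\le v_j/\theta$.*

*Proof* Let $J$ contain each row independently with probability $\theta$. A determinant is affine along any rank one direction, so
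$$
E\det(B+G_J)=\det(B+\theta G)
$$
for every fixed $B$. The case $B=0$ gives the normalization. Applying the identity without row $i$ gives
$$
P(i\notin I)=(1-\theta)\frac{\det(G-x_ix_i^{\mathrm T})}{\det G}=(1-\theta)(1-h_i).
$$
Now let $B$ have a one in position $(j,j)$ and zeros elsewhere. The difference $\det(B+G_J)-\det G_J$ is nonnegative and has mean $\det(\theta G)\,v_j/\theta$. It equals $(G_J^{-1})_{jj}\det G_J$ when $G_J$ is invertible. This gives the last claim. □

**Lemma 2** *Assume (F). Let $I_1,\dots,I_N$ be fixed sets such that each row lies in at most $\alpha N$ of them. Let $\xi_k=\sum_{i\in I_k}w_{ki}\varepsilon_i/\sigma$ with $\sum_iw_{ki}^2=1$. For $0<u\le\tau\le1$, put $W=N^{-1}\sum_k\psi(u\xi_k)$. Then, for $x>0$ and $0<\gamma\le1$,*
$$
P\{W>t(x)\}\le e^{-x},\qquad
P\Bigl\{W>\frac{\gamma\tau^2}2+\frac{C\tau^{q\wedge3}+\alpha x}\gamma\Bigr\}\le e^{-x}, \tag{9}
$$
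*where $C$ depends only on $q$ and $M$.*

*Proof* We use the inequality of Finner (1992). If $f_k\ge0$ depends only on the independent variables indexed by $I_k$, and each index lies in at most $d$ of these sets, where $d\ge1$, then
$$
E\prod_kf_k^{1/d}\le\prod_k(Ef_k)^{1/d}.
$$
Take $d=\alpha N$ and $f_k=e^{\gamma\psi(u\xi_k)}$, for any $\gamma>0$. If $\log Ef_k\le\Lambda$ for all $k$, then $Ee^{\gamma W/\alpha}\le e^{\Lambda/\alpha}$. Markov's inequality gives
$$
P\{W>(\Lambda+\alpha x)/\gamma\}\le e^{-x}.
$$
For $\gamma=1$ we have $Ef_k=1+u^2/2$, so we may take $\Lambda=\tau^2/2$.

For $\gamma=q/2$, we use the inequality $\|Y+Y'\|_q^2\le\|Y\|_q^2+(q-1)\|Y'\|_q^2$, valid when $E(Y'\mid Y)=0$ (Rio 2009). By induction, $\|1+u\xi_k\|_q^2\le1+Du^2$ and $\|\xi_k\|_q^2\le D$. Since $e^{\psi(z)}=\{1+(1+z)^2\}/2$, we get
$$
\|e^{\psi(u\xi_k)}\|_{q/2}\le1+Du^2/2.
$$
So we may take $\Lambda=qD\tau^2/4$. These two cases prove the first bound.

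For $0<\gamma\le1$ and all real $z$,
$$
e^{\gamma\psi(z)}\le1+\gamma z+\gamma^2z^2/2+C|z|^{q\wedge3}.
$$
For $|z|\le1$ this follows from Taylor's formula, since $\psi'(0)=1$ and $\psi''(0)=0$. For $|z|>1$ it follows from $y^\gamma\le1+\gamma(y-1)$. We may thus take $\Lambda=\gamma^2\tau^2/2+C\tau^{q\wedge3}$, which proves the second bound. □

**Proof of Theorem 1**

*Step 1: the scale.* By (F) and the von Bahr–Esseen inequality, $\|\varepsilon\|^2/(n\sigma^2)=1+O_P(n^{-c})$ for some $c>0$. The projection of $\varepsilon$ onto the column space has expected squared norm $p\sigma^2\le nh\sigma^2$. Hence $\tilde\sigma/\sigma=1+o_P(\sqrt h+1/\log n)$.

It follows that $\sigma\le\hat\sigma\le\sigma/c_n$ with probability tending to one, for a deterministic sequence $c_n\to1$. On this event, $u=\tau\sigma/\hat\sigma$ takes one of at most $\omega+1$ deterministic values in $[c_n\tau,\tau]$.

*Step 2: the subsamples.* Note that $\theta\ge\ell^{-2}$. By Lemma 1 and Chernoff's bound, a given row lies in more than $\alpha N$ of the sets with probability at most
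$$
\exp\{-N(h+\theta)/(3\ell^2)\}\le n^{-2}.
$$

Put $\mu=c_n\tau r/2$, $f=\log(1+\mu\sqrt\theta)$ and $Y_{kj}=\log(1+\mu\sqrt{v_j/V_{kj}})$. The function $V\mapsto\log(1+\mu V^{-1/2})$ is convex and decreasing, so Lemma 1 gives $EY_{kj}\ge f$. Since $V_{kj}\ge v_j$, we also have $0\le Y_{kj}\le\log(1+\mu)\le f/\sqrt\theta$. Chernoff's bound shows that
$$
N^{-1}\sum_kY_{kj}\ge(1-1/\ell)f \tag{10}
$$
except with probability $\exp\{-N\sqrt\theta/(2\ell^2)\}\le n^{-2}$.

Both properties hold for all rows and all $j$ with probability at least $1-2/n$. From now on we condition on subsamples that have them.

*Step 3: zero coefficients.* Write
$$
b_j^{(k)}/\sqrt{V_{kj}}=\beta_j^*/\sqrt{V_{kj}}+\sigma\xi_{kj}.
$$
For each $j$, the variables $\pm\xi_{kj}$ have the form required by Lemma 2. Take a union bound over $j\notin A$, the two signs and the possible values of $u$. This gives
$$
P(\hat A\not\subseteq A)\le2p(\omega+1)e^{-\ell}+o(1)\to0.
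$$

*Step 4: nonzero coefficients.* Applying $(1+y^2)(1+z^2)\ge(y+z)^2$ with $y=1+x$ and $z=1+x'$ gives
$$
\psi(x)+\psi(x')\ge2\log\{1+(x+x')/2\}\qquad\text{for }x+x'\ge0.
$$
Let $j\in A$, and suppose by symmetry that $\beta^*_j>0$. Take $x=\tau b_j^{(k)}/(\hat\sigma\sqrt{V_{kj}})$ and $x'=-u\xi_{kj}$, so that the noise cancels in $x+x'$. Averaging over $k$ and using (10), we obtain
$$
T_j^+\ge2(1-1/\ell)\log(1+\mu\sqrt\theta)-W_j,\qquad W_j=N^{-1}\sum_k\psi(-u\xi_{kj}). \tag{11}
$$
Since $p_0(\omega+1)e^{-\ell_0}\to0$, either bound in (9) with $x=\ell_0$ controls all the $W_j$, $j\in A$, with probability tending to one.

Assume (B1). By (11), $A\subseteq\hat A$ with probability tending to one, provided that
$$
\mu\sqrt\theta>e^R-1,\qquad R=\frac{t(\ell)+t(\ell_0)}{2(1-1/\ell)}. \tag{12}
$$
There are two cases.

- If $h\ell\ge1$, then $\theta=1/\ell$ and $\tau=1$. The second term in (7), with $\ell_0\le\ell$ and $h\omega\le1$, gives $R\le(h/q)\log(pp_0)+D+8$. Since $\mu\sqrt\theta\ge r/(4\sqrt\ell)$, (12) holds for large $K$.
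- If $h\ell<1$, then $h\le\theta\le1/\ell$, $\theta\le\alpha\le3\theta$ and $\theta\ell\le\tau^2\le6\theta\ell$. The first term in (7) gives $R\le12\theta\ell$, so $e^R-1\le e^{12}\theta\ell$. Since $\mu\sqrt\theta\ge r\theta\sqrt\ell/4$, (12) again holds for large $K$.

Now assume (B2), with $\eta\le1$. Then $\theta\ell\to0$ and $h/\theta\to0$. Hence $\alpha\sim\theta$, $\tau^2=2\alpha\ell\to0$ and $t(\ell)\le\tau^2$.

Take $\gamma=\max\{\sqrt{\ell_0/\ell},\eta/2\}$. Since $\alpha\ell_0\le\gamma^2\tau^2/2$, the second bound in (9) gives $\max_{j\in A}W_j\le(\gamma+o(1))\tau^2$. The first term on the right of (11) is at least
$$
(1-o(1))(1+\eta)\bigl(1+\sqrt{\ell_0/\ell}\bigr)\tau^2\ge(1+\gamma+\eta/2-o(1))\tau^2.
$$
Thus $T_j^+>t(\ell)$. This proves (i) under either signal condition.

*Step 5: estimation.* Let $b^o$ be the least squares estimator on $A$. On the event $\hat A=A$ we have $\|\mathbf X_A(\hat\beta_A-b^o)\|\le2\hat\sigma/n=o_P(\sigma)$. Part (iii) follows from $E\|P_A\varepsilon\|^2=p_0\sigma^2$.

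The statistic in (ii) equals $\sum_iw_i\varepsilon_i/\sigma+o_P(1)$, where $w_i=B_n(\mathbf X_A^{\mathrm T}\mathbf X_A)^{-1/2}x_{i,A}$. The covariance of the sum is $B_nB_n^{\mathrm T}$. Deleting columns does not increase leverages, so $\|w_i\|^2\le\|B_n\|^2h$. Therefore
$$
\sum_iE\|w_i\varepsilon_i/\sigma\|^q\le M(\|B_n\|^2h)^{q/2-1}\operatorname{tr}(B_nB_n^{\mathrm T})\to0.
$$
Lyapunov's theorem gives (ii). □

The three cases of Theorem 2 rest on one lemma.

**Lemma 3** *Let $A$ be uniform among the sets of size $p_0$. Given $A$, let the blocks be independent, with law $P_1$ for $j\in A$ and an equivalent law $P_0$ otherwise. Write $\mathcal L=dP_1/dP_0$. Suppose that, for some sequence $z$,*
$$
(p-p_0)P_0(\mathcal L\ge z)\to\infty\qquad\text{and}\qquad P_1(\mathcal L>z)^{p_0}\to0.
$$
*Then $P(\tilde A=A)\to0$ for every selector $\tilde A$.*

*Proof* The posterior probability of a set $S$ of size $p_0$ is proportional to $\prod_{j\in S}\mathcal L_j$. There is a sequence $B\to\infty$ such that, with probability tending to one, some $j\in A$ has $\mathcal L_j\le z$ and at least $B$ indices outside $A$ have likelihood ratio at least $z$.

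Exchanging $j$ for any of these indices does not decrease the posterior probability. So $A$ has posterior probability at most $1/B$ on this event. On the other hand, the probability that $\tilde A$ is correct and has posterior probability at most $1/B$ is itself at most $1/B$. □

**Proof of Theorem 2** Take $\sigma=1$. The observations in block $j$ are $\Delta1\{j\in A\}+\varepsilon_i$, where $\Delta=r/\sqrt m$.

(i) Use standard normal errors. The likelihood ratio increases with the standardized block sum, which is $N(0,1)$ or $N(r,1)$. Cut this sum at $z_0=(1-\eta/2)\sqrt{2\log p}$. Then $pP(Z\ge z_0)\to\infty$. Also
$$
r-z_0\le(1-\eta)\sqrt{2\log p_0}-(\eta/2)\sqrt{2\log p}.
$$
Hence $P(Z<r-z_0)^{p_0}\to0$, both along subsequences where $p_0$ is bounded and along those where it diverges. Lemma 3 applies.

(ii) Put $x=\log(pp_0)/(m+3)$, so that $x\to\infty$. Define $\delta$ by $\delta/(1+\delta)=e^{-x}$. Let $\zeta$ be integer valued, with $P(\zeta=k)$ proportional to $\delta^{|k|}$. Then $P(\zeta\ge1)=e^{-x}$ and $E|\zeta|^q\le Ce^{-x}$. Therefore
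$$
\Delta\|\zeta\|_q\le C\sqrt{h\log p}\,\exp\{-(\eta-o(1))h\log(pp_0)/q\}\to0.
$$
The error $\varepsilon=\Delta\zeta+(1-\Delta^2E\zeta^2)^{1/2}Z$, with $Z$ independent of $\zeta$, thus satisfies (F).

Reveal the normal components to the selector, which can only help it. It then observes $\zeta_i+1\{j\in A\}$. One observation has likelihood ratio $1/\delta$ if it is at least $1$, and $\delta$ otherwise. So $\mathcal L_j$ increases with the number $N_j$ of observations in block $j$ that are at least $1$.

The variable $N_j$ under $P_0$ and the variable $m-N_j$ under $P_1$ are both binomial with parameters $m$ and $e^{-x}$. For $0\le k\le m$, such a variable is at least $k$ with probability at least $e^{-kx}$. Let
$$
k_0=\max\{0,\lfloor x^{-1}\log p_0\rfloor-1\},\qquad k_1=m-k_0.
$$
Then $0\le k_1\le x^{-1}\log p-1$, so $pP_0(N_j\ge k_1)\ge e^x\to\infty$. If $k_0=0$, then $P_1(N_j>k_1)=0$. Otherwise $p_0P_1(N_j\le k_1)\ge e^x$. Lemma 3 applies.

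(iii) Let $\varphi$ be the standard normal density, and define
$$
\mathcal A(f,\Delta)=\int\sqrt{f(x)f(x-\Delta)}\,dx.
$$
For $\Delta_0=\sqrt{8c}$ we have $\mathcal A(\varphi,\Delta_0)=e^{-c}$.

Let $u$ be the residual of $\cosh(\Delta_0x/2)$ after projection onto $1,x,x^2$ in $L^2([-1,1],\varphi)$, extended by zero. It is even, bounded and nonzero. For small $\epsilon>0$, the function $f=(1+\epsilon u)\varphi$ is an even density with variance one that satisfies (F). Moreover,
$$
\frac d{d\epsilon}\mathcal A(f,\Delta_0)\Big|_{\epsilon=0}
=e^{-\Delta_0^2/4}\int u(x)\cosh(\Delta_0x/2)\varphi(x)\,dx
=e^{-\Delta_0^2/4}\int u^2\varphi>0.
$$
By continuity in $\Delta$, we can fix $\epsilon>0$ and $\Delta>\Delta_0$ with $\mathcal A(f,\Delta)>e^{-c}$. Take $r=\Delta\sqrt m$, so that $r/\sqrt{8\log p}\to\Delta/\Delta_0>1$.

The function $\gamma\mapsto\int f(x)^{1-\gamma}f(x-\Delta)^\gamma dx$ is finite, convex and symmetric about $1/2$. Cramér's theorem and the reflection $x\mapsto\Delta-x$ give
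$$
P_0(\mathcal L\ge1)=P_1(\mathcal L\le1)=\mathcal A(f,\Delta)^me^{o(m)}.
$$
Since $p=e^{cm+o(m)}$, Lemma 3 applies with $z=1$. □

**Proof of Proposition 2** Take $\sigma=1$. Let $B\to\infty$ so slowly that $B=o(p)$ and $1+r=o(\Delta'\sqrt h)$, where $\Delta'=n^{1/q}/B$. Let $\zeta$ equal each of $\pm1$ with probability $B/(2n)$, and zero otherwise. Since $\|\Delta'\zeta\|_q\to0$, the error $\Delta'\zeta+(1-\Delta'^2E\zeta^2)^{1/2}Z$ satisfies (F).

A block contains exactly one nonzero $\zeta_i$ with probability asymptotic to $B/p$. With probability tending to one, some block outside $A$ does so. Let $k$ be the first such block, let $j=\min A$, and let $b$ be the full least squares estimator. Then
$$
\sqrt n|b_k|\ge\Delta'\sqrt h-O_P(1),\qquad\sqrt n|b_j|\le r+O_P(1).
$$
Thus $|b_k|>|b_j|$ with probability tending to one.

Up to a constant, the quadratic loss is $\|\beta-b\|^2/2$. If $\beta$ has support $A$, replacing $(\beta_j,\beta_k)$ by $(0,|\beta_j|\operatorname{sign}b_k)$ preserves the penalty and strictly lowers the loss. □

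**Proof of Theorem 3** We use the scaling of Sect. 4, in which $\sigma=1$ and the signal condition reads $\rho\ge K'\sqrt L$. Every $u$ spanned by at most $2s$ columns satisfies
$$
\|u\|_\infty\le\sqrt{h'/C_1}\,\|u\|. \tag{13}
$$
Steps 1 and 2 show that $\varepsilon$ is typical for $A$ with probability tending to one. Step 3 is deterministic.

*Step 1: condition (T1).* We use a covering argument in the style of Rudelson and Vershynin (2008). Let $\mathcal U$ be the set of unit vectors $\mathbf Xz$, where $z$ has at most $2s$ nonzero entries. Such $z$ satisfy $\|z\|^2\le1/C_1$ and $\|z\|_1^2\le2s/C_1$.

We claim that, for $0<\delta\le\sqrt{h'/C_1}$, the set $\mathcal U$ has a $\delta/4$-cover in the sup norm with at most $\exp(Ch'L^2/\delta^2)$ points. Write $\mathbf X=\mathbf X'+\mathbf X''$, where $\mathbf X'$ keeps the $2s$ entries of largest modulus in each row. The rows of $\mathbf X'$ have squared norm at most $h'$. The entries of $\mathbf X''$ are at most $\sqrt{h'/(2s)}$ in modulus.

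- To approximate $\mathbf X'z$, start from $z'=0$. While some row $x'$ has $|x'^{\mathrm T}(z-z')|>\delta/8$, add $\pm\delta x'/(8h')$ to $z'$, with the sign of that inner product. Each step lowers $\|z-z'\|^2$ by at least $\delta^2/(64h')$. Hence there are at most $(2n+1)^{Ch'/\delta^2}$ possible outcomes.
- The vector $\mathbf X''z$ is a convex combination of zero and the $2p$ vectors $\pm\sqrt{2s/C_1}\,\mathbf x_j''$, whose entries are bounded by $\sqrt{h'/C_1}$. Sample from this combination (Maurey's method). By Hoeffding's inequality, some average of $\lceil Ch'L/\delta^2\rceil$ of these vectors lies within $\delta/8$ of $\mathbf X''z$ in the sup norm.

Adding the two approximations proves the claim.

If a center $u'$ is within $\delta/4$ of some $u\in\mathcal U$, then $\{i:|u_i'|>3\delta/4\}$ has at most $4/\delta^2$ elements and contains $\{i:|u_i|>\delta\}$. We have $P(|\varepsilon_i|>L^2)\le L^{-4}$. A sum of independent indicators with mean at most $\mu$ exceeds $2\mu+x$ with probability at most $e^{-x}$. A union bound over the centers shows that, with probability at least $1-1/p$,
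$$
\sup_{u\in\mathcal U}\delta^2\,\#\{i:|u_i|>\delta,\ |\varepsilon_i|>L^2\}\le8L^{-4}+Ch'L^2=O(L^{-4}).
$$
Apply this with $\delta=2^{-j}\sqrt{h'/C_1}$ for $1\le j\le\lceil\log_2n\rceil$, and use (13). The entries below the last level contribute at most $h'/(C_1n)$ to $\|u\|^2$. With probability tending to one,
$$
\sup_{u\in\mathcal U}\sum_{i:|\varepsilon_i|>L^2}u_i^2=O(L^{-3})\le\kappa^2/2.
$$

*Step 2: condition (T2).* Let $\zeta_i=[\varepsilon_i]_{L^2}-E[\varepsilon_i]_{L^2}$. Fix $v$ with $\|v\|\le1$ and $k>0$. Then
$$
\Phi_{v,k}(\varepsilon)=v^{\mathrm T}\zeta+\sum_i(Y_i-EY_i)+E\Phi_{v,k}(\varepsilon),\qquad
Y_i=v_i\bigl[\varepsilon_i-[\varepsilon_i]_{L^2}\bigr]_{1/(\sqrt k|v_i|)}.
$$
Since $E(|\varepsilon_i|-c)_+\le1/(4c)$, the last term has modulus at most $\sqrt k/4$.

We have $\sqrt k|Y_i|\le1$ and $\sum_iEY_i^2\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $E\exp\{\pm\sqrt k\sum_i(Y_i-EY_i)\}\le e^k$. Also $E\Gamma_{v,k}(\varepsilon)\le k$. These facts and Hoeffding's inequality give
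$$
\begin{aligned}
P\{|\Phi_{v,k}(\varepsilon)-v^{\mathrm T}\zeta|>3\sqrt k\}&\le2e^{-k},\\
P\{\Gamma_{v,k}(\varepsilon)>3k\}&\le e^{-k},\\
P\{|v^{\mathrm T}\zeta|>2L^2\sqrt k\}&\le2e^{-k}.
\end{aligned} \tag{14}
$$

At most $p^m=e^{k_0/4}$ sets $S'$ have $|A\triangle S'|=m$. For each of them, $|\mathcal V_0|\le3^m\le e^{k_0/4}$ and $|\mathcal V_{l+1}|\le2(5n)^{6k_l}\le e^{3k_{l+1}/4}$. The probability that any event in (14) occurs, for any $S'$, $l$ and $v\in\mathcal V_l$ with $k=k_l$, is thus at most
$$
5\sum_{m\ge1}\sum_{l\ge0}e^{-k_l/8}\to0.
$$

It remains to show that $|v^{\mathrm T}\zeta|\le C\sqrt{mL}$ for all $v\in\mathcal V_0$. Define
$$
c_A=(\mathbf X_A^{\mathrm T}\mathbf X_A)^{-1}\mathbf X_A^{\mathrm T}\zeta,\qquad c_j=\mathbf x_j^{\mathrm T}(\zeta-P_A\zeta)\quad(j\notin A).
$$
Each $c_j$ equals $w^{\mathrm T}\zeta$ for some $w$ spanned by at most $s+1$ columns, with $\|w\|\le C$. By (13) and Bernstein's inequality, with probability tending to one,
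$$
\|c\|_\infty\le C(\sqrt L+L^3\sqrt{h'})\le C\sqrt L.
$$
The definition of $\mathcal V_0$ gives $|v^{\mathrm T}P_A\zeta|\le\sqrt{C_1m}\,\|c\|_\infty$. The Schur complement of $\mathbf X_A^{\mathrm T}\mathbf X_A$ in $\mathbf X_U^{\mathrm T}\mathbf X_U$ has smallest eigenvalue at least $C_1$. Hence $\|(P_U-P_A)\zeta\|\le\sqrt{m/C_1}\,\|c\|_\infty$. Since $v=P_Uv$, adding these two bounds proves (T2) for large $K_0$.

*Step 3: exclusion of other models.* Suppose that $e=\varepsilon$ is typical for $A$. Suppose also that $e'=\mathbf y-\mathbf X_Sb$ is typical for some $S\ne A$ with $|S|\le p_0$. Then $u=e-e'=\mathbf X_Sb-\mathbf X\beta^*$ lies in the span of $\mathbf X_U$, where $U=A\cup S$.

Let $\mathcal O=\{i:\max(|e_i|,|e_i'|)>L^2\}$. By (T1), $\|w_{\mathcal O}\|\le\kappa\|w\|$ for every $w$ in this span. By duality, $\|P_Ug\|\le\kappa\|g\|$ for every $g$ supported on $\mathcal O$. Put
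$$
M_l=\max\{\|u_O\|:O\subseteq\mathcal O,\ |O|\le6k_l\}.
$$

Let $v\in\mathcal V_l$. The map $x\mapsto x-[x]_c$ is $1$-Lipschitz and vanishes on $[-c,c]$. Therefore
$$
|v^{\mathrm T}u-\Phi_{v,k_l}(e)+\Phi_{v,k_l}(e')|\le\sum_{i\in O}|v_iu_i|,
$$
where $O$ is the set of rows at which $e_i$ or $e_i'$ is clipped. This set lies in $\mathcal O$, and has at most $6k_l$ elements by (T2). So
$$
|v^{\mathrm T}u|\le2K_l\sqrt{k_l}+\kappa M_l. \tag{15}
$$

For nonempty $O\subseteq\mathcal O$ with $|O|\le6k_l$, the net property gives
$$
\|u_O\|\le2\max_{g\in\mathcal N_O}(P_Ug)^{\mathrm T}u.
$$
Each nonzero $P_Ug$ is a member of $\mathcal V_{l+1}$ multiplied by a factor of at most $\kappa$. By (15),
$$
M_l\le2\kappa\bigl(10L^2\sqrt{k_{l+1}}+\kappa M_{l+1}\bigr).
$$
Put $\mu_l=\kappa M_l/\sqrt{k_l}$. Since $k_{l+1}=16Lk_l$ and $\kappa^2=L^{-5/2}$, this reads
$$
\mu_l\le80+8L^{-2}\mu_{l+1}.
$$
The sequence $\mu_l$ is bounded because $M_l\le\|u\|$. Hence $\sup_l\mu_l\le160$ once $L\ge4$. Now (15) gives
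$$
|v^{\mathrm T}u|\le(4K_0+320)\sqrt{mL}\qquad\text{for all }v\in\mathcal V_0.
$$

Choose $v\in\mathcal V_0$ with $g_j=\operatorname{sign}\beta_j^*$ on $A\setminus S$ and $g_j=0$ elsewhere. Since $|S|\le|A|$, we have $|A\setminus S|\ge m/2$, and so
$$
|v^{\mathrm T}u|=\sqrt{C_1/m}\sum_{j\in A\setminus S}|\beta_j^*|\ge\tfrac12\sqrt{C_1m}\,\rho.
$$
This is a contradiction if $K'>(8K_0+640)/\sqrt{C_1}$. Thus $\hat A=A$ whenever $\varepsilon$ is typical for $A$.

By (13), the leverages of $\mathbf X_A$ are at most $h'/C_1\to0$. Step 5 of the proof of Theorem 1 then gives the remaining claims. □

## References

Butucea, C., Ndaoud, M., Stepanova, N. A., Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics*, *46*, 1837–1875.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, *48*, 1148–1185.

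Davies, P. L., Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Annals of Statistics*, *29*, 1–65.

Dereziński, M., Liang, F., Mahoney, M. W. (2020). Bayesian experimental design using regularized determinantal point processes. *Proceedings of AISTATS*. arXiv:1906.04133.

Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*, *44*, 2695–2725.

Dicker, L., Huang, B., Lin, X. (2013). Variable selection and estimation with the seamless-$L_0$ penalty. *Statistica Sinica*, *23*, 929–962.

Fan, J., Fan, Y., Barut, E. (2014). Adaptive robust variable selection. *Annals of Statistics*, *42*, 324–351. (Cited for robust losses and the LASSO example.)

Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, *96*, 1348–1360.

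Fan, J., Xue, L., Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics*, *42*, 819–849. (Cited for computation of the oracle solution.)

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, *20*, 1893–1901.

Gao, Z., Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli*, *26*, 2605–2638.

Hsu, D., Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, *17*(18), 1–40.

Kim, Y., Choi, H., Oh, H. (2008). Smoothly clipped absolute deviation on high dimensions. *Journal of the American Statistical Association*, *103*, 1665–1673.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Annals of Statistics*, *45*, 866–896.

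Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli*, *21*, 2308–2335.

Minsker, S. (2022). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.

Nikolov, A., Singh, M., Tantipongpipat, U. T. (2019). Proportional volume sampling and approximation algorithms for A-optimal design. *Proceedings of SODA*.

Pan, X., Sun, Q., Zhou, W.-X. (2021). Iteratively reweighted $\ell_1$-penalized robust regression. *Electronic Journal of Statistics*, *15*, 3287–3348.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, *22*, 146–163.

Roy, S., Tewari, A., Zhu, Z. (2022). High-dimensional variable selection with heterogeneous signals: a precise asymptotic perspective. arXiv:2201.01508.

Rudelson, M., Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, *61*, 1025–1045.

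Sun, Q., Zhou, W.-X., Fan, J. (2020). Adaptive Huber regression. *Journal of the American Statistical Association*, *115*, 254–265.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, *55*, 5728–5741.

Wang, L., Kim, Y., Li, R. (2013). Calibrating nonconvex penalized regression in ultra-high dimension. *Annals of Statistics*, *41*, 2505–2536.

Wang, Y., Fan, Q., Zhu, L. (2018). Variable selection and estimation using a continuous approximation to the $L_0$ penalty. *Annals of the Institute of Statistical Mathematics*, *70*, 191–214.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, *38*, 894–942.
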